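# Optimal multivariate microaggregation for the maximum distance cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Microaggregation protects a dataset by partitioning its records into clusters of size at least $k$ with little total distortion. Of the five cost functions for which Stamm and Schaub solve the univariate problem in linear time on sorted data, four become NP-hard in the plane for $k=3$. We show that the fifth, the maximum distance cost, behaves differently. For every fixed $k$, an optimal microaggregation can be computed in polynomial time, even if the dimension is part of the input. The reason is that the set partitioning linear program always has an integral optimum. This holds for every nonnegative combination of cuts and every privacy requirement that is preserved when a cluster grows. When both $k$ and the dimension are unbounded, we prove that the problem is strongly NP-hard and W[1]-hard in $k$, and we give a polynomial time approximation scheme.

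## 1 Introduction

Before personal records are published, they are often coarsened until each record is indistinguishable from at least $k-1$ others [23]. Microaggregation [9] achieves this by forming clusters of at least $k$ records and releasing one representative per cluster. A cost function measures what is lost within a cluster, and the task is to minimize the total cost.

For scalar data this task is well understood. Stamm and Schaub [22] solve it in linear time after sorting for five costs: the sum of squares error (SSE), the sum of absolute errors, the round up and round down errors, and the maximum distance. They extend each cost to $\mathbb R^d$ by summing over the coordinates. They then observe that the NP-hardness proof for SSE [19], which needs only $d=2$ and $k=3$, covers the first four costs but not the last [22, Section 7.3]. This remaining cost is

$$C_\infty(S)=\frac12\sum_{i=1}^d\Big(\max_{p\in S}x_{p,i}-\min_{p\in S}x_{p,i}\Big),\tag{1}$$

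where $x_p\in\mathbb R^d$ is the data vector of record $p$. It adds up, over all attributes, the largest error made when a cluster is replaced by the center of its bounding box.

We ask whether this exception is real: *can microaggregation for the maximum distance cost be solved exactly in more than one dimension?* The answer is yes, and for fixed $k$ the dimension need not even be bounded.

| | $d$ fixed | $d$ part of the input |
|---|---|---|
| **$k$ fixed** | polynomial | polynomial (Theorem 3.6) |
| **$k$ part of the input** | polynomial (Proposition 3.7) | strongly NP-hard (Theorem 4.1), with an approximation scheme (Theorem 4.3) |

*Table 1: Complexity of microaggregation for the maximum distance cost.*

**Contributions** Table 1 summarizes our results.

- We prove that the set partitioning linear program of microaggregation has an integral optimum for all *cut costs*. These include (1), the number of suppressed categorical attributes, and generalization height in a hierarchy.
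- We turn this into an exact algorithm with runtime $n^{O(k)}$ times a polynomial in the input length, in any dimension. Optimal clusters may be arbitrarily large even for $k=2$, so they cannot simply be enumerated.
- We show that the exponent must depend on $k$ unless $\mathrm{FPT}=\mathrm W[1]$.
- For arbitrary $k$ and $d$, we compute a $(1+\varepsilon)$-approximation in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length. No fully polynomial scheme exists unless $\mathrm P=\mathrm{NP}$.

In one dimension, the key property is that optimal clusters can be chosen as intervals of the sorted data. Our substitute is that the clusters of an optimal *fractional* solution can be chosen as subtrees of a common tree. This tree is not known in advance. It is read off from the solution of the linear program.

**Outline** Section 2 defines cut costs and recalls hypertrees. Section 3 contains the integrality theorem and the exact algorithms. Section 4 treats unbounded $k$ and $d$. Proofs omitted from the main text are in the appendix.

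### 1.1 Related work

Univariate microaggregation was solved in polynomial time by Hansen and Mukherjee [15], and in linear time on sorted data in [22]. Multivariate microaggregation for SSE is NP-hard for $k=3$ [19]. The related problem of $k$-anonymity by suppression is NP-hard for $k=3$ [18] and polynomial for $k=2$ [5]. For the sum of radii with a minimum cluster size, constant factor approximations are known in general metrics [2]. We know of no earlier exact polynomial algorithm for $k\ge3$ in unbounded dimension under any of these objectives.

In fixed dimension, costs of radius or perimeter type often allow dynamic programming over separators. This has been used when the *number* of clusters is limited [1, 12, 13], and the underlying projection argument goes back to Goodman and Goodman [14]. Abrahamsen et al. [1] also report an unpublished algorithm of this kind for axis-parallel rectangles. Proposition 3.7 is a direct adaptation of that technique, included to complete the picture. Its runtime is exponential in $d$, and our other results do not use it.

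Without a size constraint, partitioning under submodular costs is solved by the Dilworth truncation [20, Chapter 48]. The classical uncrossing step replaces two sets by their union and intersection. It is unavailable here, because the intersection may have fewer than $k$ records. Our main new ingredient is an exchange that only ever creates supersets of existing clusters (Lemma 3.2).

We combine it with several known tools: the cut decomposition of the bounding box cost, also called the $\ell_1$ diversity [6]; the characterization of hypertrees [10, 11, 21]; the integrality of packing subtrees [4]; and linear programs based on level sets [7, 16]. The greedy step in our approximation scheme follows the coreset idea of [3].

## 2 Problem formulation and preliminaries

Let $\Omega$ be a set of $n$ records. Different records may carry the same data vector, and all input numbers are rational. A family $\mathcal F$ of nonempty subsets of $\Omega$ is *upward closed* if it contains $\Omega$ and every superset of each of its members. We call its members *admissible*.

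**Definition 2.1 (Microaggregation problem).** Given an upward closed family $\mathcal F$ and a cost function $C$, find a partition $P$ of $\Omega$ into admissible sets that minimizes $TC(P)=\sum_{S\in P}C(S)$. We denote the minimum by $\mathrm{OPT}(\mathcal F)$.

The usual problem has $\mathcal F=\{S:|S|\ge k\}$ with $1\le k\le n$. Requiring in addition $\ell$ distinct sensitive values per cluster, the simplest form of $\ell$-diversity [17], also gives an upward closed family.

A *classification* $\mathcal B$ divides $\Omega$ into disjoint *blocks*. It *cuts* a set $S$ if $S$ meets at least two blocks.

**Definition 2.2 (Cut cost).** A cut cost is given by classifications $\mathcal B_1,\dots,\mathcal B_M$ and weights $\lambda_1,\dots,\lambda_M\ge0$. Its value on a set $S$ is

$$C(S)=\sum_{j:\ \mathcal B_j\text{ cuts }S}\lambda_j .$$

The maximum distance cost is a cut cost with $M\le d(n-1)$. For every coordinate $i$ and every two consecutive values $a<b$ occurring in it, take the blocks $\{p:x_{p,i}\le a\}$ and $\{p:x_{p,i}\ge b\}$ with weight $(b-a)/2$. We call these classifications *thresholds*. The weights of the thresholds that cut $S$ telescope to (1).

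Similarly, a categorical attribute is a classification, and it cuts $S$ exactly if it must be suppressed in $S$. A generalization hierarchy gives one classification per level. Cut costs therefore also cover mixed numerical and categorical data.

Univariate algorithms exploit that clusters with $2k$ or more records can be split at no cost. This fails for (1). Take the $2^d$ points of $\{0,1\}^d$ with $d\ge3$ and $k=2$. A cluster that varies in $s\ge1$ coordinates costs $s/2$ and has at most $2^s$ points. Two or more clusters of total cost at most $d/2$ thus hold at most $2^{d-1}+2<2^d$ points. Hence the only optimal partition consists of a single cluster.

### 2.1 Hypertrees

**Definition 2.3 (Hypertree).** A family of nonempty subsets of $\Omega$ is a hypertree if there is a tree with vertex set $\Omega$ in which every member of the family induces a connected subgraph. Such a tree is called a *host tree*.

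**Theorem 2.4 (Duchet [10], Flament [11], Slater [21]).** *A family of nonempty subsets of $\Omega$ is a hypertree if and only if its intersection graph is chordal and every subfamily of pairwise intersecting sets has a common element.*

Consequently, a family that is not a hypertree contains distinct sets $S_1,\dots,S_m$ that form one of two *obstructions*.

- **Chordless cycle.** Here $m\ge4$, and two of the sets intersect exactly if their indices are cyclically consecutive.
- **Helly obstruction.** Here $m\ge3$, the sets have no common record, and any $m-1$ of them have one.

A Helly obstruction is obtained from pairwise intersecting sets without a common record by passing to a minimal subfamily with empty intersection.

## 3 Optimal multivariate microaggregation

We first show that microaggregation for a cut cost is equivalent to a linear program with exponentially many variables. We then compress this program for fixed $k$. Lastly, we treat fixed dimension.

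### 3.1 Reformulating microaggregation as a linear program

**Definition 3.1 (Fractional partition).** A fractional partition is a vector $z=(z_S)_{S\in\mathcal F}$ with

$$z\ge0,\qquad \sum_{S\ni p}z_S=1\quad\text{for all }p\in\Omega.\tag{2}$$

Its cost is $TC(z)=\sum_Sz_SC(S)$, its *mass* is $\sum_Sz_S$, and its *support* is $\{S:z_S>0\}$. We call $z$ *lean* if it has minimum cost and, subject to this, minimum mass.

Lean fractional partitions exist because (2) defines a nonempty polytope. This polytope is not integral. For three records and $k=2$, giving weight $1/2$ to each pair yields a vertex. On an equilateral triangle of side length 1, this vertex has SSE cost $3/4$, whereas the only admissible partition costs $1$. Integrality must therefore come from the cost function, and the next lemma provides it.

**Lemma 3.2 (Exchange).** *Let $S_1,\dots,S_m$ be an obstruction. Then there are $m'<m$ sets $T_1,\dots,T_{m'}$, not necessarily distinct, such that*

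1. *each new set contains one of the old sets;*
2. *each record lies in equally many new and old sets;*
3. *every classification cuts at most as many new sets as old sets.*

For a chordless cycle, let $K$ be the set of records that lie in two of the $S_i$. The new sets are

$$T_1=S_1\cup K,\qquad T_2=S_2\cup\dots\cup S_m.\tag{3}$$

For a Helly obstruction they are

$$T_i=S_i\cup(S_{i+1}\cap\dots\cap S_m),\qquad i=1,\dots,m-1.\tag{4}$$

In the triangle example, (4) replaces the three pairs by two copies of the triple. Appendix A.1 verifies the three properties.

Once no obstruction is left, rounding is easy.

**Lemma 3.3 (Rounding).** *If the support of a fractional partition is a hypertree, then it contains a partition of $\Omega$. Such a partition can be found in time polynomial in $n$ and the size of the support.*

The proof is in Appendix A.2. The two lemmas give our main structural result.

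**Theorem 3.4.** *Let $C$ be a cut cost and let $\mathcal F$ be upward closed. The support of every lean fractional partition $z$ is a hypertree, and every partition contained in it has cost $TC(z)=\mathrm{OPT}(\mathcal F)$. In particular,*

$$\mathrm{OPT}(\mathcal F)=\max\Big\{\sum_{p\in\Omega}y_p\ :\ y\in\mathbb R^\Omega,\ \sum_{p\in S}y_p\le C(S)\text{ for all }S\in\mathcal F\Big\}.$$

*Proof.* Suppose that the support contains an obstruction $S_1,\dots,S_m$, and let $\eta=\min_i z_{S_i}>0$. Subtract $\eta$ from the weight of each $S_i$, and add $\eta$ to the weight of each $T_i$ of Lemma 3.2, counting repetitions. The new sets are admissible by property 1. The constraints (2) still hold by property 2, and the cost does not increase by property 3. The mass decreases by $(m-m')\eta$, which contradicts leanness. So the support is a hypertree, and by Lemma 3.3 it contains a partition.

Let $P$ be any such partition and let $\chi_P$ be its indicator vector. For small $\gamma>0$, the vector $z+\gamma(z-\chi_P)$ satisfies (2). Since $z$ has minimum cost, it follows that $TC(P)\le TC(z)$. Every admissible partition is a fractional partition, so also $TC(z)\le\mathrm{OPT}(\mathcal F)\le TC(P)$. The displayed formula is linear programming duality. ∎

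### 3.2 Microaggregation for fixed $k$

A family $\mathcal G$ of nonempty sets *generates* $\mathcal F$ if the admissible sets are exactly the supersets of members of $\mathcal G$. The usual size constraint is generated by the $\binom nk$ sets of size $k$.

For each generator $G$, fix a record $g\in G$, and let $O_{G,j}$ be the set of records outside the block of $\mathcal B_j$ that contains $g$. A superset of $G$ is cut by $\mathcal B_j$ exactly if it meets $O_{G,j}$. This lets us describe all supersets of $G$ at once:

$$
\begin{aligned}
\text{minimize}\quad&\sum_{G\in\mathcal G}\sum_{j=1}^M\lambda_jv_{G,j}\\
\text{subject to}\quad&\sum_{G\in\mathcal G}u_{G,p}=1&&\text{for all }p,\\
&0\le u_{G,p}\le t_G&&\text{for all }G,p,\\
&u_{G,p}=t_G&&\text{for all }G\text{ and }p\in G,\\
&v_{G,j}\ge u_{G,p}&&\text{for all }G,j\text{ and }p\in O_{G,j},\\
&v_{G,j}\ge0&&\text{for all }G,j.
\end{aligned}\tag{5}
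$$

Here $t_G$ is the total weight of the clusters assigned to $G$. The variable $u_{G,p}$ is the weight of those among them that contain $p$, and $v_{G,j}$ pays for those cut by $\mathcal B_j$.

**Lemma 3.5.** *Every fractional partition yields a solution of (5) with the same cost, in which $\sum_Gt_G$ equals its mass. Conversely, every solution of (5) can be converted in polynomial time into a fractional partition with no larger cost, with mass $\sum_Gt_G$, and with at most $n|\mathcal G|$ sets in its support.*

The proof is in Appendix A.3. We arrive at the following algorithm.

> **Algorithm 1: The hypertree algorithm**
>
> **Input:** a cut cost and a generating family $\mathcal G$
>
> **Output:** an optimal partition into admissible sets
>
> 1. Solve (5). With a second linear program, find an optimal solution that minimizes $\sum_Gt_G$.
> 2. Convert it into a fractional partition $z$ by Lemma 3.5.
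> 3. Weight each pair of records by the number of support sets containing both. Compute a maximum weight spanning tree and root it.
> 4. Visit the records, parents before children. If the current record is not yet covered, output a support set that contains it but not its parent. At the root, output any support set containing the root.

By Lemma 3.5, the fractional partition in step 2 is lean. Steps 3 and 4 are the procedure of Lemma 3.3, and the output is optimal by Theorem 3.4. This proves:

**Theorem 3.6.** *Microaggregation for a cut cost and an explicitly listed generating family can be solved exactly in polynomial time. In particular, for the maximum distance cost in any dimension it can be solved in time $n^{O(k)}$ times a polynomial in the input length.*

For the maximum distance cost, (5) has $O(dn^{k+1})$ variables and $O(dn^{k+2})$ constraints. If each cluster must also contain $\ell$ distinct sensitive values, generators of size $\max(k,\ell)$ suffice.

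### 3.3 Microaggregation in fixed dimension

If $d$ is fixed, the separator technique mentioned in Section 1.1 handles every $k$. Either some threshold separates the optimal clusters into two groups, or a single cluster is optimal.

**Proposition 3.7.** *For fixed $d$ and arbitrary $k$, microaggregation for the maximum distance cost can be solved with $O(n^{2d+1})$ arithmetic operations.*

Appendix A.4 gives the dynamic program.

## 4 Microaggregation for unbounded $k$ and $d$

### 4.1 Hardness

The two tractable cases cannot be merged into one.

**Theorem 4.1.** *If $k$ and $d$ are part of the input, microaggregation for the maximum distance cost is strongly NP-hard, and it is W[1]-hard with parameter $k$. It has no fully polynomial time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

The reduction, given in Appendix A.5, starts from the clique problem. One record must recruit $k-1$ others, each representing an edge of a graph. It pays for the number of vertices that these edges touch.

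### 4.2 An approximation scheme

The runtime of Algorithm 1 depends polynomially on the number of generators, however large they are. We therefore look for a small generating family whose optimum is nearly as good as the original one.

For a nonempty set $T$, let

$$\Delta(p\mid T)=C(T\cup\{p\})-C(T).$$

For the cost (1), this is half the $\ell_1$ distance from $x_p$ to the bounding box of $T$. Sort all records by increasing $\Delta(p\mid T)$, breaking ties arbitrarily, and let $G(T)$ be the shortest admissible prefix. Under the usual size constraint, $G(T)$ consists of the $k$ records closest to that box.

For an integer $s\ge1$, let $\mathcal F_s\subseteq\mathcal F$ be the family generated by the sets $G(T)$ with $1\le|T|\le s$. There are at most $n^s$ such sets.

**Lemma 4.2.** *For every cut cost and every upward closed family $\mathcal F$,*

$$\mathrm{OPT}(\mathcal F_s)\le\Big(1+\frac1s\Big)\mathrm{OPT}(\mathcal F).$$

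An optimal cluster need not contain any of the new generators, but it is always close to one. In Appendix A.6 we merge clusters, cheapest first, until each contains a generator. Running Algorithm 1 on $\mathcal F_s$ with $s=\lceil1/\varepsilon\rceil$ now gives:

**Theorem 4.3.** *Let $C$ be a cut cost and let $\mathcal F$ be an upward closed family whose membership can be tested in polynomial time. For $0<\varepsilon\le1$, an admissible partition of cost at most $(1+\varepsilon)\mathrm{OPT}(\mathcal F)$ can be computed in time $n^{O(1/\varepsilon)}$ times a polynomial in the input length. In particular, this holds for the maximum distance cost with arbitrary $k$ and $d$.*

Only the cost is approximated. The privacy requirement is met exactly.

## 5 Conclusions

The maximum distance cost is a genuine exception among the costs of [22]. Its multivariate problem is polynomial whenever $k$ or $d$ is fixed. Otherwise it is NP-hard but has an approximation scheme. Both the algorithm for fixed $k$ and the approximation scheme rest on the integrality of one linear program.

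**Limitations** Our results concern complexity, and we report no experiments. The program (5) is large even for moderate $k$. Moreover, a cut cost is paid once per cluster, so it can favor very large clusters, as the cube in Section 2 shows. Weighting it by the cluster size would avoid this. However, the weighted problem contains $k$-anonymity by suppression and is therefore NP-hard for $k=3$ [18].

**A constant cost per cluster** Theorems 3.4 and 3.6 remain true if each cluster incurs an additional cost $\delta\ge0$. The exchange reduces the number of sets, so it still does not increase the cost. In (5), one adds $\delta\sum_Gt_G$ to the objective.

**Remaining questions** We do not know whether the problem is fixed-parameter tractable in $d$, or whether the exponent in Theorem 4.3 can be made independent of $\varepsilon$.

## A Appendix

### A.1 Proof of Lemma 3.2

Property 1 is immediate from (3) and (4). For property 3, we fix a classification and let $r$ be the number of sets $S_i$ that it cuts. We repeatedly use that two intersecting uncut sets lie in the same block.

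**Chordless cycles.** Here $m'=2<m$. No record lies in three of the $S_i$, because a chordless cycle of length at least four has no triangle.

A record that lies in two old sets belongs to $K\subseteq T_1$. It also belongs to $T_2$, since one of its two sets differs from $S_1$. A record that lies only in $S_1$ belongs only to $T_1$. A record that lies only in $S_i$, for some $i\ge2$, belongs only to $T_2$. This proves property 2.

Property 3 is trivial if $r\ge2$, so let $r\le1$. Deleting at most one set from the cycle leaves it connected, so all uncut sets lie in one block $B$. If $r=0$, both new sets lie in $B$.

If $r=1$, let $S_i$ be the cut set. Each record of $K$ lies in two old sets, at least one of which is uncut. Hence $K\subseteq B$. Therefore $T_1\subseteq B$ if $i\ne1$, and $T_2\subseteq B$ if $i=1$. In both cases at most one new set is cut.

**Helly obstructions.** Here $m'=m-1$. Put $I_i=S_i\cap\dots\cap S_m$. Then $I_m=S_m$ and $I_1=\emptyset$. For $i<m$, the sets $T_i$ and $I_i$ are the union and the intersection of $S_i$ and $I_{i+1}$. Their indicator functions thus satisfy

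$$\mathbf 1_{T_i}+\mathbf 1_{I_i}=\mathbf 1_{S_i}+\mathbf 1_{I_{i+1}}.$$

Summing over $i=1,\dots,m-1$ gives $\sum_{i<m}\mathbf 1_{T_i}=\sum_{i\le m}\mathbf 1_{S_i}$, which is property 2.

Property 3 is trivial if $r\ge m-1$. Otherwise some old set is uncut and lies in a block $B$. As $m\ge3$, the old sets intersect pairwise, so every one of them meets $B$.

Let $h(A)=0$ if $A\subseteq B$, and $h(A)=1$ otherwise. An old set $S_i$ is cut exactly if $h(S_i)=1$. A new set $T_i$ can only be cut if $h(T_i)=1$.

For all sets $A$ and $A'$ we have

$$h(A\cup A')+h(A\cap A')\le h(A)+h(A').$$

Indeed, if both sets lie in $B$, then so does their union, and if at least one does, then so does their intersection. It follows that $h(T_i)+h(I_i)\le h(S_i)+h(I_{i+1})$. Summing as before and using $h(I_1)=0$ yields

$$\sum_{i<m}h(T_i)\le\sum_{i\le m}h(S_i)=r.\qquad∎$$

### A.2 Proof of Lemma 3.3

**Finding a host tree.** Weight the pairs of records as in step 3 of Algorithm 1. The weight of a spanning tree is the sum, over the support sets $S$, of the number of tree edges inside $S$. Each summand is at most $|S|-1$, with equality exactly if $S$ is connected in the tree. A host tree exists and attains all these bounds. Hence every maximum weight spanning tree is a host tree.

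**Choosing the clusters.** Consider step 4 at an uncovered record $p$. If $p$ is the root, some support set contains it by (2). Otherwise its parent $p'$ lies in a previously chosen set $S'$, and $p\notin S'$. By (2) for $p'$, the sets containing both $p$ and $p'$ have total weight at most $1-z_{S'}<1$. By (2) for $p$, some support set $S$ therefore contains $p$ but not $p'$. Being connected, $S$ lies in the subtree rooted at $p$.

Every previously chosen set contains a record visited before $p$, and that record lies outside this subtree. The set is connected and avoids $p$, so it avoids the whole subtree. Thus the chosen sets are pairwise disjoint. At the end they cover $\Omega$. ∎

### A.3 Proof of Lemma 3.5

Given $z$, assign each support set to one generator contained in it. Let $t_G$ be the total weight of the sets assigned to $G$. Let $u_{G,p}$ be the weight of those among them that contain $p$, and let $v_{G,j}$ be the weight of those cut by $\mathcal B_j$. A superset of $G$ that contains a record of $O_{G,j}$ is cut by $\mathcal B_j$, so $v_{G,j}\ge u_{G,p}$ for $p\in O_{G,j}$. The other constraints are immediate. The objective equals $TC(z)$, and $\sum_Gt_G$ equals the mass of $z$.

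Conversely, take a solution of (5). For $0<\theta\le t_G$ define the level set

$$S_{G,\theta}=\{p:u_{G,p}\ge\theta\}.$$

It contains $G$ and is thus admissible. For fixed $G$ these sets are nonempty and nested, so at most $n$ of them are distinct, and they can be found by sorting. Let $z_S$ be the sum over $G$ of the length of the interval $\{\theta\in(0,t_G]:S_{G,\theta}=S\}$.

The mass of $z$ is $\sum_Gt_G$, and the sets containing $p$ have total weight $\sum_Gu_{G,p}=1$. If $\mathcal B_j$ cuts $S_{G,\theta}$, then this set contains some $p\in O_{G,j}$, so $\theta\le u_{G,p}\le v_{G,j}$. Therefore $TC(z)\le\sum_{G,j}\lambda_jv_{G,j}$. ∎

### A.4 Proof of Proposition 3.7

For a nonempty set $Q\subseteq\Omega$, let $f(Q)$ be the optimal cost of microaggregating $Q$, with $f(Q)=\infty$ if $|Q|<k$. Let $B_j$ denote the lower block of threshold $j$. For $|Q|\ge k$ we claim that

$$f(Q)=\min\Big\{C_\infty(Q),\ \min_{j\text{ cuts }Q}\big(f(Q\cap B_j)+f(Q\setminus B_j)\big)\Big\}.$$

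Each finite term on the right is the cost of an admissible partition of $Q$, which gives "$\le$".

For "$\ge$", take an optimal partition of $Q$. If some threshold $j$ cuts $Q$ but none of the clusters, the partition divides into partitions of $Q\cap B_j$ and $Q\setminus B_j$. Otherwise every threshold that cuts $Q$ also cuts a cluster, and the total cost is at least $C_\infty(Q)$.

Starting from $\Omega$, the recursion only meets intersections of $\Omega$ with axis-parallel boxes whose sides lie at input values. There are at most $n^{2d}$ such boxes. For fixed $d$, the table entry of each box takes $O(n)$ operations. Backtracking recovers an optimal partition. ∎

### A.5 Proof of Theorem 4.1

Let $H=(V,E)$ be a simple graph with at least one edge, and let $2\le r\le|V|$. Deciding whether $H$ has a clique on $r$ vertices is NP-hard, and it is W[1]-hard with parameter $r$ [8]. Put

$$k=\binom r2+1,\qquad L=r+1,\qquad N=L|E|+r.$$

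We use one coordinate per vertex and one per edge, with unit vectors $\mathbf b_v$ and $\mathbf b_e$. There is one record $o$ at the origin. For each edge $e=\{v,w\}$, there are

- one *edge record* at $L\mathbf b_e+\mathbf b_v+\mathbf b_w$, and
- $k$ *anchor records* at $2L\mathbf b_e+\mathbf b_v+\mathbf b_w$.

We measure costs by $2C_\infty$, the sum of the coordinate ranges, which is an integer. We claim that the optimum is at most $N$ exactly if $H$ has a clique on $r$ vertices.

Given such a clique, group $o$ with the records of its $\binom r2$ edges. This cluster has size $k$ and cost $L\binom r2+r$. The anchors of each clique edge form a cluster of cost 0. Every other edge record joins its own anchors at cost $L$. The total is $N$.

Conversely, take an admissible partition of cost at most $N$. The record of an edge $e$ shares its cluster with another record, and all other records have value $0$ or $2L$ in coordinate $e$. So every edge coordinate contributes at least $L$ to the total cost.

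If the cluster of $o$ contained an anchor, the corresponding edge coordinate would contribute at least $2L$. The total would then be at least $L|E|+L>N$. Hence this cluster contains at least $k-1=\binom r2$ edge records. It has range 1 in the coordinate of every endpoint of these edges. The vertex coordinates contribute at most $N-L|E|=r$, so there are at most $r$ endpoints. These edges therefore form a clique on $r$ vertices.

The instance has polynomial size, its entries are integers between $0$ and $2r+2$, and $k$ depends only on $r$. This proves both hardness statements. Finally, costs are integers and $N$ is polynomially bounded. An approximation within the factor $1+1/(N+1)$ would decide whether the optimum is at most $N$, which rules out a fully polynomial scheme unless $\mathrm P=\mathrm{NP}$. ∎

### A.6 Proof of Lemma 4.2

**The cost of a merge.** For $\emptyset\ne T\subseteq X$ and $p\in Y$ we have

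$$C(X\cup Y)\le C(X)+C(Y)+\Delta(p\mid T).\tag{6}$$

Every classification contributes a nonnegative amount to each term on the right. It thus suffices to consider one that cuts $X\cup Y$ but neither $X$ nor $Y$. Then $X$ and $Y$ lie in different blocks. So the classification cuts $T\cup\{p\}$ but not $T$, and its weight is counted in $\Delta(p\mid T)$.

**Every admissible set is close to a generator.** We claim that each $X\in\mathcal F$ has a subset $T$ with $1\le|T|\le s$ and

$$\Delta(p\mid T)\le C(X)/s\qquad\text{for all }p\in G(T).\tag{7}$$

Start with any one-element subset $T$ of $X$, which has cost 0. While some $p\in X$ has $\Delta(p\mid T)>C(X)/s$, add it to $T$. After $s$ additions we would have $C(T)>C(X)$, which is impossible for $T\subseteq X$. So the process stops with $|T|\le s$.

The records with $\Delta(p\mid T)\le C(X)/s$ now form a prefix of the sorted order that contains $X$. This prefix is admissible because $\mathcal F$ is upward closed. It therefore contains the shortest admissible prefix $G(T)$, which proves (7).

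**Merging the clusters.** Let $P$ be an optimal partition for $\mathcal F$. Initially all its clusters are *unprocessed*. We collect processed clusters into disjoint groups. We maintain that each group contains a generator of $\mathcal F_s$ and costs at most $1+1/s$ times the total cost of its clusters.

Take an unprocessed cluster $X$ of minimum cost, and choose $T\subseteq X$ as in (7).

*Case 1: $G(T)$ meets an existing group $Z$.* Add $X$ to $Z$. Applying (6) and (7) with a record $p\in G(T)\cap Z$ gives

$$C(X\cup Z)\le C(Z)+(1+1/s)\,C(X).$$

The enlarged group still contains a generator, so the invariant holds.

*Case 2: $G(T)$ meets only unprocessed clusters.* Let $Y_1,\dots,Y_q$, with $q\ge0$, be the clusters other than $X$ that it meets. Form the new group $Z=X\cup Y_1\cup\dots\cup Y_q$, which contains $G(T)$. Add the $Y_i$ to $X$ one at a time, each time applying (6) and (7) with a record of $G(T)\cap Y_i$. Since $C(X)\le C(Y_i)$ by the choice of $X$, we get

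$$C(Z)\le C(X)+\sum_{i=1}^q\Big(C(Y_i)+\frac{C(X)}s\Big)\le C(X)+\Big(1+\frac1s\Big)\sum_{i=1}^qC(Y_i).$$

The invariant holds again.

Each step processes at least one cluster. At the end, the groups form a partition of $\Omega$ into members of $\mathcal F_s$ with total cost at most $(1+1/s)\,TC(P)$. ∎
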